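# The optimal query exponent for learning unique path grammars

Claude

*Autonomous unpublished manuscript*

**Abstract** Tajima and Kotani studied exact learning of unique path grammars from membership queries, equivalence queries and a unique path complete set. This set supplies $n$ contexts, among which every nonterminal has one that characterizes it. We determine the optimal exponent of $n$ in the number of queries. Let the targets be in Greibach normal form with at most $r$ nonterminals on each right-hand side, for fixed $r\ge2$. Let the hypotheses be arbitrary context-free grammars of size polynomial in $n$. For every $\delta>0$ and infinitely many $n$, at least $n^{r+1-\delta}$ queries are necessary, even for targets of size at most $n^\delta$ over two letters. The bound is unconditional and holds for randomized learners with unlimited time. Eliminating candidate rules one by one attains the exponent $r+1$. In contrast, for $r=1$ and a given bound on the target size, a number of queries linear in $n$ suffices if time is unlimited.

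## 1 Introduction

Under cryptographic assumptions, context-free grammars cannot be learned in polynomial time from membership and equivalence queries [3]. A successful way around this is to characterize nonterminals by contexts, so that a membership query tests whether a nonterminal derives a word. Tajima and Kotani [13] call a grammar with one such context per nonterminal a *unique path grammar*. The same idea underlies the finite context property in distributional learning [4][14], surveyed in [9].

These learners extract $n$ candidate contexts from examples, form all rules over them, and delete the wrong ones. With two nonterminals on the right-hand side there are about $n^3$ such rules. The analysis in [13] allows $O(n^4)$ rounds of queries over a fixed alphabet.

However, $n$ may be far larger than the target grammar, and then almost all candidates are irrelevant. For disjunctions, irrelevant attributes cost only a logarithmic factor [10]. One might hope for the same here, or at least for a cost linear in $n$. To our knowledge, no earlier result excludes this. The hardness result of [3] does not give the learner characterizing contexts, and counting arguments cannot exceed the description length of the target.

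In this paper, we show that the exponent 3 is optimal for learners whose hypotheses are context-free grammars of polynomial size. More generally, the optimal exponent is $r+1$ for Greibach rules with at most $r\ge2$ nonterminals. Thus a learner may need nearly one query per candidate rule, although the target has size only $n^\delta$. This does not follow merely from the number of candidate rules. Regular grammars have about $n^2$ of them, but we show that their query cost is at most linear in $n$ when time is unlimited.

## 2 Preliminaries and definitions

For a context-free grammar (CFG) $G=(N,\Sigma,P,S)$, we write $L_G(A)$ for the set of terminal words derived from $A$, and $L(G)=L_G(S)$. The size $|G|$ is the total length of the rules. The empty word is $\varepsilon$, and $y^R$ is the reversal of $y$. We put $u\backslash L/v=\{w\mid uwv\in L\}$ and omit $u$ or $v$ when it is empty. The *density* of a subset of a finite set is its relative cardinality.

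An *$r$-grammar* is a CFG whose rules have the form $A\to a\beta$, with $a\in\Sigma$, $\beta\in N^*$ and $|\beta|\le r$. We use the following standard fact, which follows by applying the construction of [12] to Chomsky normal form. There is a constant $c_0$ such that, for every CFG of size $s\ge2$, some 2-grammar with at most $s^{c_0}$ nonterminals generates the same nonempty words.

### 2.1 Unique paths and candidate contexts

**Definition 1** ([13]) *A pair $(u,v)$ of terminal words is a* unique path *of $A$ if $S\overset{*}{\Rightarrow}uAv$ and $L_G(A)=u\backslash L(G)/v$. A* unique path grammar *is one in which every nonterminal has a unique path. For a finite set $U\subset\Sigma^*$, let*

$$C(U)=\{(u,v)\mid uwv\in U\text{ for some }w\in\Sigma^*\}.$$

*The set $U$ is a* unique path complete set *(UPCS) for $G$ if $C(U)$ contains a unique path of every nonterminal.*

As in [13], the words of $U$ need not belong to $L(G)$. Throughout, $n=|C(U)|$. The total length of the words of $U$ is at most $n$.

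The model of [13] uses 2-grammars and also fixes a partition of the possible rules, with at most one rule allowed from each class. We treat the partition into singletons, which imposes no constraint.

### 2.2 Queries

The learner receives a UPCS for the target $G_t$. A membership query asks whether a word is in $L(G_t)$. An equivalence query presents a CFG $H$. The teacher either confirms $L(H)=L(G_t)$ or returns a word of its choice from the symmetric difference. Learning ends with a confirmed hypothesis.

As in [1], bounds on time and queries must hold at every moment of a run. They may depend on $n$, on $|G_t|$, and on the length $l$ of the longest counterexample received so far.

## 3 The lower bound

**Theorem 2** *Fix $r\ge2$, $0<\delta<1$ and $\kappa\ge1$, and let $\Sigma=\{0,1\}$. For infinitely many $n$ there is a set $U$ of words of length at most $n^\delta$, with $|C(U)|=n$, such that the following holds.*

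*Take any learner, possibly randomized and with unlimited time, whose hypotheses are CFGs of size at most $n^\kappa$. There are a unique path $r$-grammar $G_t$ of size at most $n^\delta$ having $U$ as a UPCS, and a teacher for it, such that with probability at least $1-\delta$:*

- *none of the first $n^{r+1-\delta}$ queries is a correct hypothesis, and*
- *all counterexamples to these queries have length $(\log n)^{O(1)}$.*

The proof has four steps.

1. Define *good* and *bad* words.
2. Show that no small CFG separates them.
3. Construct a small random grammar that generates all good words, but each bad word only with tiny probability.
4. Give its nonterminals unique paths without making its errors much easier to find.

Here is the idea for $r=2$. The rules $A\to aTY$ and $Y\to a'T'T''$ run three random tests, each with error about $1/n$. The nonterminal $Y$ alone errs with probability about $n^{-2}$, so we hide its unique path among about $n$ decoy contexts.

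The difficulty is that the decoys must imitate $Y$ with error about $n^{-3}$. They therefore need hidden nonterminals of their own, which need further decoys. To end this regress, we let each context move one letter from the front of a word to its back. The chain of imitations then performs several passes of finite automata over the word, and these passes decide it exactly.

Fix integers $d,g\ge2$, to be chosen in Section 3.5, and let $b$ be a large integer. Put $\ell=db$ and $h=gb-1$. We write $\mathrm{poly}(b)$ for a polynomial bound that may depend on $r,d,g$.

### 3.1 Good and bad words

A *cell* of *width* $k$ and *strength* $t$ is a concatenation of $60t^3$ words of length $k$, called its *shares*. Its *value* is their bitwise exclusive or.

For $p=0,\dots,g$ we define a length $m_p$ and a way of reading every word of that length, called a *word of level $p$*.

A word of level 0 consists of $gh+1$ *main cells* of width $gb$ and strength $g$. Each bit of the value of a main cell is a *flag*. Divide each value into $g$ parts of $b$ bits. The flags in the $p$-th part have *rank* $p$, and $F_p$ is the set of flags of rank at most $p$.

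Let $p\ge1$ and $m=m_{p-1}$. A word of level $p$ has the form

$$a_1t_1\,a_2t_2\cdots a_{m+r}t_{m+r}\,\pi .$$

- The $a_j$ are letters, and $a_1\cdots a_m$ is read as a word of level $p-1$.
- Each *test block* $t_j$ consists of $d$ *segments*. A segment consists of $b$ padding letters followed by one *test cell* for each flag in $F_p$.
- There are thus $M_p=(m+r)d|F_p|$ new test cells. Their strength is $M_p$. Their width $k_p$ is the least power of two greater than $2M_p(h+m)$.
- The *pointer cell* $\pi$ has width $M_p\log_2k_p$ and strength $1+|a_1t_1\cdots a_{m+r}t_{m+r}|$. Its value lists a *pointer* in $\{0,\dots,k_p-1\}$ for each new test cell.

The new cells, and all letters other than $a_1,\dots,a_m$, have level $p$. The letters and cells of $a_1\cdots a_m$ keep their levels, although their positions are now spread out. Since $g$ is constant, all these quantities are $\mathrm{poly}(b)$.

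**Definition 3** *A test cell is* honest *if its flag is 0 and its value is zero, or if its flag is 1 and its value has a 1 at the coordinate named by its pointer. A word of level $p$ is* valid *if all its test cells, of all levels, are honest. It is* bad *if it is valid and some flag in $F_p$ is 1. Otherwise it is* good.

Accepting all invalid words serves a purpose similar to that of the signatures in [3]: it makes membership queries uninformative.

### 3.2 No small grammar separates good words from bad words

We use cutting and pasting of derivation trees, as in other lower bounds on grammar size (see [11]).

In a derivation tree of a 2-grammar, each rule application produces one letter. We identify the nodes with the positions of the word. The tree is then binary, and each subtree is an interval.

A *piece* is a subtree with at most one proper subtree removed. The roots of these two subtrees are its *top* and its *hole*. A piece occupies at most two intervals and represents a derivation $A\overset{*}{\Rightarrow}y_1By_2$, or $A\overset{*}{\Rightarrow}y_1$ if there is no hole. Its *frame* consists of the labels and intervals of the two subtrees. We may replace a piece by any derivation with the same frame. Pieces disjoint from it keep their frames and letters.

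A *handle* of a cell is a piece that contains one whole share of the cell and is disjoint from another.

**Lemma 4** *Consider a derivation tree of $001w$ in a 2-grammar, where $w$ has level $g$. Suppose at most $g$ pieces are reserved. Take $M$ cells of one level and of strength $t\ge\max(M,g)$, none of which meets a reserved piece. Then there is a family of pairwise disjoint pieces, disjoint from the reserved ones, that contains $t$ handles of each of these cells.*

**Proof:** The *span* of a set of positions is the smallest interval containing it. Shares of the same level have disjoint spans.

Divide each cell into $2t$ groups of $30t^2$ consecutive shares. Let $Z$ consist of the first position of each group and the tops and holes of the reserved pieces. Then $|Z|\le2tM+2g\le3t^2$. The closure $Z'$ of $Z$ under lowest common ancestors has at most $2|Z|-1$ nodes.

Deleting $Z'$ leaves at most $2|Z'|+1$ components. Each is a piece: if two nodes of $Z'$ had their parents in one component, their lowest common ancestor would lie in that component. The components and the nodes of $Z'$ therefore divide the word into at most $5|Z'|+2<30t^2$ intervals. So every group has a share whose span lies in one interval. This share has at least two letters, and hence lies in a component.

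An interval avoiding $Z$ meets at most one group, so a component meets at most two groups. Thus each cell has whole shares in at least $t$ different components. Each of these misses a whole group of the cell, and so is a handle.

Finally, a component is connected and avoids the tops and holes of the reserved pieces. It therefore lies inside a reserved piece or is disjoint from all of them. The first case is impossible for a component that meets one of our cells. □

**Lemma 5** *Let $b$ be sufficiently large, and let $H$ be a 2-grammar with at most $2^{gb/3}$ nonterminals. If $H$ generates $001w$ for every good word $w$ of level $g$, then it also does so for some bad word of level $g$.*

**Proof:** We choose a good word and modify it level by level.

*Choice of the word.* Choose $W=001w$ at random as follows. Independently for each cell, take uniform shares subject to the value being zero. The other letters of $w$ are 0. All flags are 0, so $W\in L(H)$.

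Fix a frame and a share $x$ inside it, such that another share of the same cell lies outside it. Call $z\in\Sigma^{|x|}$ *admissible* if the frame has a derivation in $H$ with $z$ written in $x$ and its other letters unchanged. The admissible set depends only on those other letters, and the content of $x$ is uniform and independent of them. Hence, with probability at most $\eta$, the content of $x$ is admissible while the admissible set has density below $\eta$.

For a test cell of level $p$, the same holds after overwriting the $m_{p-1}$ letters of lower levels by any fixed word.

The number of pairs of a frame and a share is at most

$$(2^{gb/3}+1)^2(m_g+4)^5<2^h.$$

Take $\eta=2^{-h}$ for main and pointer cells. For test cells of level $p$, take $\eta=2^{-h-m_{p-1}}$ for each of the $2^{m_{p-1}}$ overwritings. By the union bound, we can fix $W$ with the following properties.

- **(G1)** In any derivation tree of $W$, take any handle of a main or pointer cell. By replacing the handle, changing only one share of the cell, we can give the cell any value in a set of density at least $2^{-h}$.
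- **(G2)** The same holds for test cells of level $p$, with density $2^{-h-m_{p-1}}$, in any derivation tree of any word that differs from $W$ only at levels below $p$.

*Reserving the pointers.* Fix a derivation tree of $W$. For $p=g,g-1,\dots,1$ we reserve a handle $Q_p$ of the pointer cell of level $p$. We require that it be disjoint from the earlier choices and contain no letter of level at most $p$ outside that cell.

This is possible by Lemma 4. The earlier choices contain no letter of level $p$, and the strength of the cell exceeds the number of forbidden letters. So one of its disjoint handles avoids them all.

Let $V_p$ be the set of pointer lists obtainable through $Q_p$ by (G1). We shrink it by a simple form of the density-restoring argument of [6]. While some unfixed pointer takes one value on more than a $2/k_p$ fraction of $V_p$, fix it to that value and discard the other lists. Each step more than doubles the density in the space of unfixed pointers. Thus at most $h$ pointers are fixed.

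Each pointer belongs to a test cell, hence to a flag, hence to a main cell. There are $gh+1$ main cells, so one of them has no fixed pointer at any level.

*Step 0.* By Lemma 4, this main cell has a handle disjoint from $Q_1,\dots,Q_g$. By (G1), at least $2^{gb-h}=2$ values are obtainable. Give the cell a nonzero value. Call a test cell *active* if its flag is now 1. No active cell has a fixed pointer.

*Step $p$, for $p=1,\dots,g$.* At the start of this step, the word differs from $W$ only at levels below $p$, and $Q_p,\dots,Q_g$ are untouched. These pieces meet no test cell of level $p$. By Lemma 4 with $t=M=M_p$, we can greedily choose pairwise disjoint handles for these test cells, all disjoint from $Q_p,\dots,Q_g$.

For an active cell $\tau$ of level $p$, let $J_\tau$ be the set of coordinates that are 0 in every value obtainable through its handle. By (G2), $|J_\tau|\le h+m_{p-1}$. The fraction of $V_p$ in which the pointer of $\tau$ lies in $J_\tau$ is therefore at most

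$$2(h+m_{p-1})/k_p<1/M_p .$$

So some list in $V_p$ avoids $J_\tau$ for all active $\tau$. Write this list by replacing $Q_p$. Then replace the handle of each active cell so that its value has a 1 at its pointer. The inactive cells keep the value zero.

All test cells of level $p$ are now honest. Only letters of level $p$ have changed, and $Q_{p+1},\dots,Q_g$ are untouched.

After Step $g$ we have a derivation of $001w'$, where $w'$ is valid and has a flag equal to 1. Thus $w'$ is bad. □

### 3.3 The random target

**Tests.** Read a *seed* $c\in\Sigma^\ell$ as $(c_1,\dots,c_d)\in\mathbb F_{2^b}^d$. Read the value of a test cell of level $p$ as a polynomial over $\mathbb F_2$ of degree below $k_p$. Let $T_p(c)$ be the set of test blocks in which, for each $i$, all cells of the $i$-th segment vanish at $c_i$.

Choose independent uniform seeds $c^{p,j}$ for $1\le p\le g$ and $1\le j\le m_{p-1}+r$, and one further independent uniform seed $e$. Put $T_{p,j}=T_p(c^{p,j})$. The block $t_j$ of level $p$ *passes* if it lies in $T_{p,j}$.

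A block whose cells are all zero always passes. A block with a nonzero cell in every segment passes with probability at most

$$\rho=(\max_pk_p/2^b)^d,\qquad 2^{-\ell}\le\rho\le2^{-\ell}\,\mathrm{poly}(b).$$

**Stages.** Let $D_p$ be a deterministic automaton that accepts a word of level $p-1$ exactly when all flags of rank $p$ are 0. It stores the position and a running sum of $b$ bits, and has a rejecting sink. So $2^b\mathrm{poly}(b)$ states suffice. We write $\sigma a$ for the successor of the state $\sigma$ on the letter $a$.

A *stage* is a triple $s=(p,j,\sigma)$, where $1\le p\le g$, $0\le j\le m+r$ with $m=m_{p-1}$, and $\sigma$ is a state of $D_p$. A *word of stage $s$* has the form

$$a_{j+1}t_{j+1}\cdots a_{m+r}t_{m+r}\;\pi\;a_1\cdots a_{\min(j,m)} .$$

All of $a_1,\dots,a_m$ are present, so the flags and the cells of lower levels are still defined.

The word is *valid* if all test cells present are honest and $D_p$ reaches $\sigma$ on $a_1\cdots a_{\min(j,m)}$. It is *bad* if it is valid and some flag in $F_p$ is 1, and *good* otherwise. For $j=0$ and $\sigma$ initial, this agrees with Definition 3.

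Let $I_s$ be the set of invalid words of stage $s$. Both $I_s$ and $I_s/a$ have nondeterministic automata of size $2^b\mathrm{poly}(b)$. The automaton stores the position. It either runs $D_p$ on the final part, or guesses a dishonest test cell and a coordinate. In the latter case it computes the flag, that coordinate of the value, and the pointer. These are $O(\log b)$ parities of fixed sets of positions.

**Auxiliary nonterminals.** A *seeded automaton* has one final state and edges labelled $(a,z)$, where $a\in\Sigma$ and $z\in\{\varepsilon,0,1\}$. Along a path, the first components spell a word and the second spell a seed word. We require that all paths from a given state $q$ to the final state have the same word length and the same seed length. A word $y$ *fits* $q$ if it has this seed length. Let $L(q,y)$ be the set of words spelled by these paths with seed word $y$.

One seeded automaton of size $2^{2b}\mathrm{poly}(b)$ has states for all the following languages:

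- $I_s$, $I_s/a$ and $\Sigma^k$ for $1\le k\le m_g$, with empty seed word;
- $\{y\}$, with seed word $y$, for $1\le|y|\le\ell+1$;
- $\Sigma^uT_p(c)\Sigma^v$, with seed word $c$, for $0\le u\le1$ and $0\le v\le m_g$.

For the second item it copies the seed word. For the third it loads $c_i$ while reading the $b$ padding letters of the $i$-th segment. It then stores $c_i$, the position and one running sum in $\mathbb F_{2^b}$. We discard states that cannot reach the final state. This automaton does not depend on the chosen seeds.

Let $\mathcal Y$ be the set of all factors of the words $c^{p,j}$, $0e$, $1e$ and of their reversals. Then $|\mathcal Y|\le\mathrm{poly}(b)$. For each nonfinal state $q$ and each $y\in\mathcal Y$ that fits it, introduce a nonterminal $[q,y]$. An edge from $q$ to $q'$ labelled $(a,z)$ gives the rules

$$[q,zy']\to a\,[q',y'],$$

where a symbol for the final state is omitted. Thus $[q,y]$ generates $L(q,y)$. We write $\langle\Gamma\rangle$ for the resulting nonterminal for a listed language $\Gamma$. We write $E_y$ for $\langle\{y\}\rangle$ and omit $E_\varepsilon$.

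**Main nonterminals.** For each stage $s$ introduce $A_s$. Let $A^{(p)}$ be $A_{(p,0,\sigma)}$ with $\sigma$ initial, and let $A^{(0)}=\langle\Sigma^{m_0}\rangle$. Give $A_s$ all right-hand sides of $\langle I_s\rangle$, and for each $a\in\Sigma$ add

$$\begin{aligned}
A_{(p,j,\sigma)}&\to a\,\langle T_{p,j+1}\rangle\,Y_{(p,j+1,\sigma a),a}&&(j<m),\\
A_{(p,j,\sigma)}&\to a\,\langle T_{p,j+1}\rangle\,A_{(p,j+1,\sigma)}&&(m\le j<m+r),\\
A_{(p,m+r,\sigma)}&\to a\,\langle\Sigma^{|\pi|-1}\rangle\,A^{(p-1)}&&(\sigma\text{ accepting}).
\end{aligned}$$

Here $Y_{s,a}$ is a new nonterminal for each $s=(p,j,\sigma)$ with $1\le j\le m$ and each $a\in\Sigma$. Give it all right-hand sides of $\langle I_s/a\rangle$, and for each $a'\in\Sigma$ add

$$Y_{s,a}\to a'\,\langle T_{p,j+1}\rangle\langle\Sigma T_{p,j+2}\rangle\cdots\langle\Sigma T_{p,j+r}\Sigma^v\rangle .$$

This rule has $r$ nonterminals. Only the last has the factor $\Sigma^v$, where $v$ is chosen so that the words generated are one letter shorter than those of stage $s$. Below, $L(A)$ is the language of $A$ in this grammar.

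**Lemma 6** *Let $s=(p,j,\sigma)$ be a stage.*

1. *$L(A_s)$ consists of words of stage $s$ and contains all good ones. It contains each bad one with probability at most $\rho^{r+1}$.*
2. *If $1\le j\le m$, then $L(A_s)/a\subseteq L(Y_{s,a})$ for every choice of seeds. Each bad word of stage $s$ lies in $L(Y_{s,a})a$ with probability at most $\rho^r$.*

**Proof:** The lengths are correct by construction. Every invalid word lies in $L(A_s)$. When $Y_{s,a}$ is defined, every invalid word ending in $a$ lies in $L(Y_{s,a})a$. For a valid word $x$, the rules give three facts.

- **(a)** If $1\le j\le m$ and $x$ ends in $a$, then $x\in L(Y_{s,a})a$ iff its first $r$ blocks of level $p$ pass.
- **(b)** If $j<m$, then $x\in L(A_s)$ iff its first $r+1$ blocks of level $p$ pass. Indeed, if $x=a\,t_{j+1}y$, then $ya$ is valid for the stage $(p,j+1,\sigma a)$, and (a) applies.
- **(c)** If $j\ge m$, then $x\in L(A_s)$ iff its $m+r-j$ blocks of level $p$ pass, $\sigma$ is accepting, and $a_1\cdots a_m\in L(A^{(p-1)})$.

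We prove 1 by induction on $p$. If $x$ is valid and good, then all flags in $F_p$ are 0. By honesty, all its test cells are zero, so all blocks pass. In case (c), moreover, $\sigma$ is accepting and $a_1\cdots a_m$ is a good word of level $p-1$. Hence $x\in L(A_s)$.

If $x$ is bad, every segment of level $p$ has a nonzero cell. In case (b), the independence of the seeds gives the bound $\rho^{r+1}$. In case (c), $x$ is not generated unless $\sigma$ is accepting. If it is accepting, then all flags of rank $p$ are 0. So $p\ge2$ and $a_1\cdots a_m$ is a bad word of level $p-1$, and the induction hypothesis applies.

For 2, facts (b) and (c) show that the first $r$ blocks of a valid word of $L(A_s)$ pass whenever $j\le m$. Both assertions now follow from (a). □

### 3.4 Adding the unique paths

For each nonfinal state $q$ of the seeded automaton introduce $X_q$. An edge from $q$ to $q'$ labelled $(a,z)$ gives the rule $X_q\to aX_{q'}E_z$, with the same omissions as before. By induction,

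$$L(X_q)=\{xy^R\mid y\text{ fits }q,\ x\in L(q,y)\}.$$

Here $y$ ranges over all fitting words, so $L(X_q)$ does not depend on the chosen seeds.

For all nonterminals $[q,y]$ and $Y_{s,a}$ and all nonfinal states $q$, add

$$\begin{aligned}
R_q&\to0\,X_q,& R_q&\to0\,[q,y]\,E_{y^R},\\
R_{s,a}&\to0\,A_s\,\langle\Sigma^\ell\rangle,& R_{s,a}&\to0\,Y_{s,a}\,E_{ae}.
\end{aligned}$$

The second kind of rule for $R_q$ adds no word, so $L(R_q)=0L(X_q)$.

List all nonterminals $A_s$, $X_q$, $R_q$, $R_{s,a}$ in a fixed order as $B_1,\dots,B_\nu$, with $B_1=A^{(g)}$. This list does not depend on the seeds. We complete $G_t$ with the rules

$$\begin{aligned}
&S\to0\,N_iB_i,\quad N_i\to0\,N_{i-1}&&(1\le i\le\nu),\\
&S\to1\,N_iN_i&&(0\le i\le\nu),\\
&N_0\to1.
\end{aligned}$$

Then $G_t$ is an $r$-grammar, and both $\nu$ and $|G_t|$ are at most $2^{2b}\mathrm{poly}(b)$. Put $u_i=0^{i+1}1$ and

$$U=\{u_iz\mid1\le i\le\nu,\ |z|\le\ell+2\}\cup\{10^i1\mid0\le i\le\nu\}.$$

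**Lemma 7** *For every choice of seeds, $G_t$ is a unique path grammar and $U$ is a UPCS for it.*

**Proof:** The words $u_i$ and $10^i1$ form a prefix code. Hence $(\varepsilon,\varepsilon)$, $(u_i,\varepsilon)$ and $(10^i1,\varepsilon)$ are unique paths of $S$, $B_i$ and $N_i$, respectively.

If $B_i=R_q$, then $S\overset{*}{\Rightarrow}u_i0\,[q,y]\,y^R$, and

$$u_i0\backslash L(G_t)/y^R=L(X_q)/y^R=L(q,y).$$

If $B_i=R_{s,a}$, then $S\overset{*}{\Rightarrow}u_i0\,Y_{s,a}\,ae$. By Lemma 6,

$$u_i0\backslash L(G_t)/ae=(L(A_s)/a)\cup L(Y_{s,a})=L(Y_{s,a}).$$

This covers all nonterminals, and all these contexts lie in $C(U)$. □

**Lemma 8** *There is a language $K$, independent of the seeds, such that for every word $x$,*

$$\Pr[\,K\text{ and }L(G_t)\text{ disagree on }x\,]\le2\rho^{r+1}.$$

*Moreover, $001\backslash K$ is the set of good words of level $g$.*

**Proof:** We have

$$L(G_t)=\bigcup_{i=1}^{\nu}u_iL(B_i)\ \cup\ \{10^i10^i1\mid0\le i\le\nu\}.$$

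Let $\Gamma_s$ be the set of good words of stage $s$. Define $K$ by replacing each $L(A_s)$ with $\Gamma_s$ and each $L(R_{s,a})$ with $0\Gamma_s\Sigma^\ell$. The remaining terms do not depend on the seeds. Since $u_1=001$, the last assertion holds.

By Lemma 6, $K\subseteq L(G_t)$, and there are only two kinds of possible extra words. In both, $w$ denotes a bad word of stage $s$.

- A word $u_iw$ with $B_i=A_s$ is generated with probability at most $\rho^{r+1}$.
- A word $u_i0we'$ with $B_i=R_{s,a}$ and $|e'|=\ell$ is generated only if $w\in L(A_s)$, or if $e'=e$ and $w\in L(Y_{s,a})a$. As $e$ is independent of the other seeds, this has probability at most $\rho^{r+1}+2^{-\ell}\rho^r\le2\rho^{r+1}$. □

### 3.5 Counting the queries

The last step is the familiar adversary argument in which the teacher answers according to a language close to most targets [2][7][8].

**Proof of Theorem 2:** We have $2^\ell\le|U|\le(\nu+1)2^{\ell+3}$, and the words of $U$ have length at most $\nu+\ell+4$. A word of length $k$ contributes at most $(k+1)^2$ contexts. So for large $b$,

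$$2^{db}\le n\le2^{(d+7)b},$$

while $|G_t|$ and the lengths of the words of $U$ are at most $2^{3b}$.

Choose $d$ with $d\delta\ge3$ and $(r+1-\delta)(d+7)<(r+1)d$. Then $2^{3b}\le n^\delta$. Next choose $g\ge3c_0\kappa(d+7)$.

A CFG $H$ of size at most $n^\kappa$ generates the same nonempty words as a 2-grammar with at most $2^{gb/3}$ nonterminals. By Lemmas 5 and 8, $L(H)$ and $K$ disagree on a word of length $m_g+3=(\log n)^{O(1)}$. Let $w_H$ be the lexicographically first such word. The teacher returns $w_H$ whenever it is a counterexample, and otherwise answers in any correct way.

Fix the random choices of the learner. Run it for $n^{r+1-\delta}$ queries, answering membership queries according to $K$ and each hypothesis $H$ with $w_H$. This run does not depend on the seeds, and each query involves one word. By Lemma 8, the probability that $L(G_t)$ disagrees with $K$ on any of these words is at most

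$$2\rho^{r+1}n^{r+1-\delta}\le2^{-(r+1)db+(r+1-\delta)(d+7)b}\,\mathrm{poly}(b).$$

This is at most $\delta$ for large $b$.

If there is no disagreement, the real run begins with this run, and every hypothesis in it is wrong. Averaging over the learner's choices gives fixed seeds for which this happens with probability at least $1-\delta$. By Lemma 7, they give the required target. □

## 4 Upper bounds

The exponent in Theorem 2 is attained by Angluin's method of diagnosing incorrect rules [1], with contexts as nonterminals as in [13][4]. We include the short proof for completeness.

**Proposition 9** *For fixed $r$, unique path $r$-grammars are learnable from a UPCS in polynomial time, with $r$-grammars as hypotheses. The learner uses $O(|\Sigma|n^{r+1})$ equivalence queries and $O(|\Sigma|n^{r+1}l)$ membership queries.*

**Proof:** For $c=(u,v)\in C(U)$ let $L_c=u\backslash L(G_t)/v$. Start with all rules $c\to ac_1\cdots c_k$ with $k\le r$, and the start symbol $(\varepsilon,\varepsilon)$. Call such a rule *sound* if $aL_{c_1}\cdots L_{c_k}\subseteq L_c$.

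Renaming each nonterminal of $G_t$ by a unique path, and $S$ by $(\varepsilon,\varepsilon)$, turns its rules into sound rules. So, as long as we delete only unsound rules, the hypothesis generates all of $L(G_t)$, and every counterexample lies outside $L(G_t)$.

Parse the counterexample. At each node, with label $c$, ask whether its yield is in $L_c$. The root fails this test. Hence some node fails while all its children pass. Its rule is unsound, and we delete it. □

**Corollary 10** *Fix $r\ge2$ and $\Sigma=\{0,1\}$. Unique path $r$-grammars have a polynomial-time learner from a UPCS, with CFG hypotheses and at most $n^\alpha\,\mathrm{poly}(|G_t|,l)$ queries, if and only if $\alpha\ge r+1$.*

**Proof:** Proposition 9 gives one direction. For the other, a polynomial-time learner has a constant $\kappa$ such that its hypotheses have size at most $n^\kappa$ as long as $|G_t|,l\le n$. Stop it if it attempts a larger hypothesis, and apply Theorem 2. This gives $n^{r+1-\delta}\le n^{\alpha+O(\delta)}$ for infinitely many $n$, where the implied constant depends only on the learner. Let $\delta$ tend to 0. □

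The assumption $r\ge2$ in Theorem 2 is necessary. Unique path 1-grammars are the grammar form of residual automata [5]. For them, the majority-vote method of [7][8] always finds a small hypothesis.

**Theorem 11** *Given $k$ and a UPCS, unique path 1-grammars with at most $k$ nonterminals are learnable with $O(|\Sigma|k^2n)$ queries, if time is unlimited. The hypotheses are 1-grammars with at most $n$ nonterminals.*

**Proof:** Let $\mathcal V$ be the set of languages of those grammars in the class that have $U$ as a UPCS and agree with the answers so far. Initially $|\mathcal V|\le2^{|\Sigma|k(k+1)}$. Put $\theta=1/(2n+1)$. It suffices to find, in each round, a query that succeeds or removes at least a $\theta$ fraction of $\mathcal V$.

If both answers to some membership query would remove that much, ask it. Otherwise let $K$ be the majority vote of $\mathcal V$. On each word, less than a $\theta$ fraction of $\mathcal V$ disagrees with $K$. So for any $2n+1$ words, some member of $\mathcal V$ agrees with $K$ on all of them.

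Let $H$ have a nonterminal $[u]$ for each prefix $u$ of a word of $U$, with start symbol $[\varepsilon]$. Its rules are $[u]\to a$ if $ua\in K$, and $[u]\to a[u']$ if $u'\backslash K\subseteq ua\backslash K$. Clearly $L_H([u])\subseteq u\backslash K$.

Conversely, let $uaw\in K$ with $w\ne\varepsilon$. We claim that there is a rule $[u]\to a[u']$ with $u'w\in K$. If not, then for every $u'$ either $u'w\notin K$, or some $z$ satisfies $u'z\in K$ and $uaz\notin K$. Together with $uaw$, these witnesses are at most $2n+1$ words. Some $L\in\mathcal V$ agrees with $K$ on them all.

In a derivation of $uaw$ in a grammar for $L$, the nonterminal reached after $ua$ has a unique path $(u',\varepsilon)\in C(U)$. Then $w\in u'\backslash L\subseteq ua\backslash L$, which contradicts the witnesses for $u'$. This proves the claim.

By induction on length, $L(H)=K$. A counterexample to $H$ therefore removes more than a $1-\theta$ fraction of $\mathcal V$. All steps are effective, since all the languages involved are regular. □

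## 5 Conclusions

For fixed $r\ge2$, exact learning of unique path $r$-grammars with polynomial-size CFG hypotheses has query exponent $r+1$ in the number of candidate contexts. For the grammars of [13] with no partition constraint, the exponent is 3. It cannot be lowered at the price of any polynomial factor in the target size and the counterexample length.

The lower bound does not address approximate learning, or restrictive partitions such as the one that defines simple deterministic grammars. We leave open whether a polynomial-time learner can attain the linear dependence on $n$ in Theorem 11.

## References

[1] Angluin, D.: Learning regular sets from queries and counterexamples. Info. and Comp., **75** (1987) 87–106

[2] Angluin, D.: Negative results for equivalence queries. Machine Learning, **5** (1990) 121–150

[3] Angluin, D., Kharitonov, M.: When won't membership queries help? J. of Comp. and Syst. Sci., **50** (1995) 336–355

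[4] Clark, A.: Learning context free grammars with the syntactic concept lattice. Proc. of ICGI, LNCS **6339** (2010) 38–51

[5] Denis, F., Lemay, A., Terlutte, A.: Residual finite state automata. Fundamenta Informaticae, **51** (2002) 339–368

[6] Göös, M., Lovett, S., Meka, R., Watson, T., Zuckerman, D.: Rectangles are nonnegative juntas. SIAM J. on Comp., **45** (2016) 1835–1869

[7] Hegedűs, T.: Generalized teaching dimensions and the query complexity of learning. Proc. of COLT (1995) 108–117

[8] Hellerstein, L., Pillaipakkamnatt, K., Raghavan, V., Wilkins, D.: How many queries are needed to learn? J. of the ACM, **43** (1996) 840–862

[9] Kanazawa, M.: Learning context-free grammars from positive data and membership queries. Invited paper, WoLLIC (2023)

[10] Littlestone, N.: Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. Machine Learning, **2** (1988) 285–318

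[11] Mengel, S., Vinall-Smeeth, H.: A lower bound on unambiguous context free grammars via communication complexity. Proc. of the ACM on Management of Data, **3** (2025) Article 88

[12] Rosenkrantz, D. J.: Matrix equations and normal forms for context-free grammars. J. of the ACM, **14** (1967) 501–507

[13] Tajima, Y., Kotani, Y.: A context-free learning on restricted sample distributions. IPSJ SIG Technical Report, 2006-AL-108(2) (2006)

[14] Yoshinaka, R.: Towards dual approaches for learning context-free grammars based on syntactic concept lattices. Proc. of DLT, LNCS **6795** (2011) 429–440
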